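# Reverse Hölder Inequalities and Minimax Rates for Sliced Wasserstein Distances in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for the average-sliced Wasserstein distance $\mathsf{SW}_p$ deteriorate with the order $p$, just as they do on the line. For log-concave distributions, $n$ samples give error about $n^{-1/p}$ when $p>2$, and an $\varepsilon$-fraction of outliers costs about $\varepsilon^{1/p}$. We show that high dimension removes this dependence on $p$. For log-concave distributions on $\mathbb R^d$ whose covariance is at most the identity and has trace of order $d$, we prove that $\mathsf{SW}_p\lesssim_{p,A}\mathsf{SW}_1+d^{-A}$ for every $A$. We also characterize the $\mathsf{SW}_1$-resilience of an arbitrary distribution: up to universal constants, it is $d^{-1/2}$ times the sum of the resiliences of the mean and the norm. Together, these results give the minimax risk $n^{-1/2}+\varepsilon\log(1/\varepsilon)/\sqrt d$ for every $p$, whenever $n$ is polynomial in $d$. For $p>2$, the parametric rate holds only for such $n$, and the one-dimensional exponent $1/p$ returns when $\log n$ or $\log(1/\varepsilon)$ passes the scale $\sqrt d$. We also obtain relative-error guarantees for Monte Carlo integration.

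## 1 Introduction

For a probability measure $\mu$ on $\mathbb R^d$ and a vector $\theta$, let $\mu_\theta$ be the law of $\theta^\intercal X$, where $X\sim\mu$. The average- and max-sliced Wasserstein distances of order $1\le p<\infty$ are
$$\mathsf{SW}_p(\mu,\nu):=\big(\mathbb E\,\mathsf W_p^p(\mu_\Theta,\nu_\Theta)\big)^{1/p},\qquad \mathsf{MSW}_p(\mu,\nu):=\max_{\|\theta\|=1}\mathsf W_p(\mu_\theta,\nu_\theta),$$
where $\Theta$ is uniform on the unit sphere. Hölder's inequality gives $\mathsf{SW}_1\le\mathsf{SW}_p$. On the line there is no linear converse, even for log-concave laws: removing a tail of mass $\varepsilon$ costs roughly $\varepsilon$ in $\mathsf W_1$ and $\varepsilon^{1/p}$ in $\mathsf W_p$. This paper asks whether the order still matters when $d$ is large.

### 1.1 The Roles of Order and Dimension

Nietert, Sadhu, Goldfeld, and Kato [17] quantified the scalability of sliced distances in three respects. For log-concave distributions, they showed that the empirical measure converges at rate $n^{-1/(2\vee p)}$, up to logarithms. Under bounded $q$th moments, they found the robust estimation risk $\varepsilon^{1/p-1/q}$, and they proved that resilience in $\mathsf{MSW}_1$ is equivalent to resilience of the mean. Finally, they observed a blessing of dimensionality: the Monte Carlo integration error can shrink as $d$ grows. Their worst-case statistical and robustness rates show no such gain, and their link to mean estimation is specific to $p=1$.

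Robust estimation under sliced distances was studied further in [16], where the finite-sample bound for average slicing goes through the larger max-sliced risk. Parametric rates for trimmed sliced distances appear in [14]. Recent work treats estimation of the value of the distance [7, 23] and comparisons between sliced and classic distances [18, 25]. To our knowledge, it has not been asked whether high dimension makes different orders comparable, or whether the log-concave rate $n^{-1/p}$ is minimax optimal.

### 1.2 Contributions

Our main result, Theorem 1, bounds $\mathsf{SW}_p$ by a multiple of $\mathsf{SW}_1$ for log-concave distributions. The additive error is smaller than any prescribed inverse power of the effective dimension.

For robustness, Theorem 2 gives the average-sliced counterpart of the resilience equivalence in [17], with no shape or concentration assumption. Theorem 3 shows that the log-concave robust risk is $\varepsilon\log(1/\varepsilon)/\sqrt d$ for every $p$, down to $\varepsilon=e^{-c\sqrt d}$, and that the scale $\sqrt d$ is sharp.

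For finite samples, Theorem 4 determines the minimax risk up to constants when $n$ is polynomial in $d$, and locates the return of the exponent $1/p$. In particular, the empirical measure is polynomially suboptimal in high dimensions when $p>2$. Section 6 gives two computational consequences.

## 2 Background and Preliminaries

**Notation.** We write $\mu f=\int f\,d\mu$. The mean and covariance of $\mu$ are $m_\mu$ and $\Sigma_\mu$, and $r_\mu:=\mu\|x-m_\mu\|$. The empirical measure of $n$ i.i.d. samples is $\hat\mu_n$. For $g\in\mathbb R^d$, the distribution function, quantile function, and standard deviation of $\mu_g$ are $F^\mu_g$, $Q^\mu_g$, and $s^\mu_g$. We let $G\sim\gamma:=\mathcal N(0,I_d)$, and let $N$ be an independent standard normal variable with density $\varphi$ and distribution function $\Phi$. Unless stated otherwise, $C$, $c$, and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $p$. We use two families:
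$$\mathcal L_0:=\{\mu\text{ log-concave on }\mathbb R^d:\Sigma_\mu\preceq I_d\},\qquad \mathcal L:=\{\mu\in\mathcal L_0:\operatorname{Tr}\Sigma_\mu\ge d/2\}.$$
The second contains all isotropic log-concave distributions.

**Gaussian slicing.** By homogeneity,
$$\mathsf S_p(\mu,\nu):=\big(\mathbb E\,\mathsf W_p^p(\mu_G,\nu_G)\big)^{1/p}=(\mathbb E\|G\|^p)^{1/p}\,\mathsf{SW}_p(\mu,\nu)\asymp\sqrt d\,\mathsf{SW}_p(\mu,\nu).$$
By Kantorovich–Rubinstein duality, $\mathsf S_1$ is a norm of $\mu-\nu$. Testing each slice against $t\mapsto t$ and $t\mapsto|t-g^\intercal a|$ gives
$$\|m_\mu-m_\nu\|+\big|(\mu-\nu)\|x-a\|\big|\lesssim\mathsf S_1(\mu,\nu),\qquad a\in\mathbb R^d.\tag{1}$$

We rely on the following known results.

**Fact 1 (Concentration).** If $\mu\in\mathcal L_0$, $f$ is 1-Lipschitz, and $q\ge1$, then $\|f-\mu f\|_{L^q(\mu)}\lesssim q$. Also, $(\mu\|x-m_\mu\|^q)^{1/q}\lesssim q\,r_\mu$, so that $r_\mu\asymp(\operatorname{Tr}\Sigma_\mu)^{1/2}$.

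The second bound is Borell's lemma [4]. The first follows, via [8], from the dimension-free Poincaré inequality conjectured by Kannan, Lovász, and Simonovits and recently proved in [1, Theorem 1.1]. We need it only for $f=\|\cdot-a\|$ and for linear $f$, where it is classical.

**Fact 2 (Log-concavity on the line [3]).** A log-concave law on $\mathbb R$ with standard deviation $s>0$, density $f$, and distribution function $F$ satisfies $c\min\{F,1-F\}/s\le f\le1/s$. Its empirical measure satisfies $\mathbb E\,\mathsf W_1\lesssim s/\sqrt n$, and $\mathbb E\,\mathsf W_p^p\lesssim s^p/n$ for $p>2$ (see also the proof of [17, Theorem 1]).

**Fact 3 (Gaussian polynomials [10]).** A polynomial $P$ of degree at most $\ell$ in Gaussian variables satisfies $\|P\|_q\le C_q^\ell\|P\|_{1/2}$ for every $q<\infty$. The orthonormal Hermite polynomials are $h_j(t)=\mathbb E(t+iN)^j/\sqrt{j!}$. Hence, for every $\kappa>0$,
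$$|h_j(t)|\le(|t|+\sqrt j)^j/\sqrt{j!}\le C_\kappa^j\,e^{\kappa t^2/2}.\tag{2}$$

## 3 Comparison of Orders

**Theorem 1 (Reverse Hölder inequality).** *Let $1\le p<\infty$ and $\mu,\nu\in\mathcal L_0$, with $k:=\operatorname{Tr}\Sigma_\mu>0$. For every integer $j\ge1$,*
$$\mathsf{SW}_p(\mu,\nu)\le C^j\left(\mathsf{SW}_1(\mu,\nu)+\sqrt{\frac kd}\,\Big(\frac j{\sqrt k}\Big)^j\right).$$
*In particular, $\mathsf{SW}_p\lesssim_{p,A}\mathsf{SW}_1+d^{-A}$ on $\mathcal L$, for every $A>0$.*

The proof, in Appendices A and B.1, approximates $(F_g^\mu(t)-F_g^\nu(t))/\varphi(t)$ by a polynomial of degree $O(j)$ in $g$ and $t$ jointly. The Gaussian $L^1$ norm of this polynomial is essentially $\mathsf S_1(\mu,\nu)$, so hypercontractivity controls its higher moments. To pass from distribution functions to quantiles, we show that the tails of a random slice are not much lighter than Gaussian, down to probability $e^{-c\sqrt k}$.

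**Remark 1 (Averaging and dimension are both needed).** Let $\mu^\star=\mathrm{Exp}(1)\otimes\mathcal N(0,I_{d-1})$, and let $\nu^\star_\varepsilon$ be $\mu^\star$ conditioned on $x_1\le\log(1/\varepsilon)$. Both lie in $\mathcal L$ when $d\ge2$. Their total variation (TV) distance is $\varepsilon$. Their $\mathsf W_1$ distance and the distance between their means both equal $\varepsilon\log(1/\varepsilon)/(1-\varepsilon)$. Yet the first coordinate gives $\mathsf{MSW}_p\ge(\varepsilon/e)^{1/p}$. Thus there is no such equivalence for max-slicing, or for $d=1$.

**Remark 2 (Comparison to central limit theorems).** Typical projections of high-dimensional distributions are nearly Gaussian [5, 11, 20, 22], a fact used in [15] to approximate $\mathsf{SW}_2$. In the isotropic log-concave case, the sharp error in Kolmogorov distance is of order $1/d$ [12]. Such results put both slices near one reference law, but do not compare them below that scale. Theorem 1 applies at every inverse-polynomial scale and beyond. We borrow from this literature, particularly [2], the device of expressing mean squares over directions through two independent copies of $X$.

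## 4 Robust Estimation

A probability measure $\nu\le\mu/(1-\varepsilon)$ is called an *$\varepsilon$-deletion* of $\mu$. Following the resilience framework of [21, 24], define
$$\rho_{\mathsf{SW}}(\mu,\varepsilon):=\sup_\nu\mathsf{SW}_1(\mu,\nu),\qquad \rho_{\rm mean}(\mu,\varepsilon):=\sup_\nu\|m_\mu-m_\nu\|,$$
$$\rho_{\rm norm}(\mu,\varepsilon):=\sup_\nu\big|(\mu-\nu)\|x-m_\mu\|\big|,$$
with suprema over $\varepsilon$-deletions. Resilience in $\mathsf{MSW}_1$ is equivalent to $\rho_{\rm mean}$ [17]. For average slicing, a single additional test function suffices.

**Theorem 2 (Average-sliced resilience).** *For every $\mu$ with finite first moment and every $0<\varepsilon<1$,*
$$\rho_{\mathsf{SW}}(\mu,\varepsilon)\asymp\frac{\rho_{\rm mean}(\mu,\varepsilon)+\rho_{\rm norm}(\mu,\varepsilon)}{\sqrt d},$$
*with universal constants.*

The proof is in Appendix B.2. The theorem explains why the $\mathsf{SW}_1$ risk in [17] does not decay with $d$: moment bounds on projections allow the norm to fluctuate on the scale $\sqrt d$.

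For general $p$, consider the population-limit risk
$$R(\mathsf{SW}_p,\mathcal G,\varepsilon):=\inf_T\ \sup_{\mu\in\mathcal G,\ \|\tilde\mu-\mu\|_{\rm TV}\le\varepsilon}\mathsf{SW}_p(T(\tilde\mu),\mu).$$

**Theorem 3 (Population-limit risk).** *Let $1\le p<\infty$ and $d\ge2$.*

*(i) If $e^{-c\sqrt d}\le\varepsilon\le0.49$, then $R(\mathsf{SW}_p,\mathcal L,\varepsilon)\asymp\varepsilon\log(1/\varepsilon)/\sqrt d$.*

*(ii) For each $\eta>0$ there is $K=K(p,\eta)$ such that $\varepsilon^{1/p+\eta}\le R(\mathsf{SW}_p,\mathcal L,\varepsilon)\le\varepsilon^{1/p-\eta}$ whenever $0<\varepsilon\le e^{-K\sqrt d}$.*

The proof is in Appendix B.3. The slow rate in (ii) comes from rare directions that correlate with one exponential coordinate.

**Remark 3 (Comparison to [17]).** Applying the moment-based bounds of [17] to $\mathcal L$ gives $\varepsilon^{1/p}$, up to logarithms. Part (i) gains a factor $\sqrt d$ and improves the exponent of $\varepsilon$ to one. For $p=1$, it also follows from Fact 1 through classic $\mathsf W_1$. That route fails for $p>1$, by Remark 1.

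## 5 Minimax Estimation Rates

Suppose an adversary inspects $n$ i.i.d. samples from $\mu\in\mathcal G$ and replaces at most $\varepsilon n$ of them. Let $R_n(\mathsf{SW}_p,\mathcal G,\varepsilon)$ be the minimax expected $\mathsf{SW}_p$ error for estimating $\mu$ from the resulting data.

**Theorem 4 (Finite-sample risk).** *Let $n,d\ge2$.*

*(i) If $1\le p<\infty$, $n\le d^A$, and $0\le\varepsilon\le0.49$, then*
$$R_n(\mathsf{SW}_p,\mathcal L,\varepsilon)\asymp_{p,A}\frac1{\sqrt n}+\frac{\varepsilon\log(1/\varepsilon)}{\sqrt d}.$$

*(ii) If $p>2$, then for all $n$ and $d$,*
$$n^{-\frac12+\frac c{\log d}}\lesssim R_n(\mathsf{SW}_p,\mathcal L,0)\lesssim n^{-\frac12+\frac C{\log(2+\sqrt d/\log n)}}.$$

*(iii) If $p>2$, $\eta>0$, and $\log n\ge K(p,\eta)\sqrt d$, then $n^{-1/p-\eta}\lesssim_{p,\eta} R_n(\mathsf{SW}_p,\mathcal L,0)\lesssim n^{-1/p}$.*

The lower bound in (i) uses only the difficulty of estimating the mean. In that regime, learning the whole distribution in any $\mathsf{SW}_p$ is therefore as hard as learning its mean in $\|\cdot\|/\sqrt d$.

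For $p>2$ and clean data, the parametric rate holds if and only if $\log n=O(\log d)$. The risk is $n^{-1/2+o(1)}$ when $\log n/\sqrt d\to0$, and $n^{-1/p+o(1)}$ when $\log n/\sqrt d\to\infty$.

The estimator, analyzed in Appendix B.4, selects the most resilient large subsample, as in [21], and projects it onto $\mathcal L$ in $\mathsf{SW}_1$. It does not depend on $p$. Dropping the trace condition adds a term that decays with dimension.

**Corollary 1 (All log-concave distributions).** *For $p>2$, $n\ge2$, and $d\ge1$,*
$$\frac1{\sqrt n}+\frac1{\sqrt d\,n^{1/p}}\lesssim R_n(\mathsf{SW}_p,\mathcal L_0,0)\lesssim\frac1{\sqrt n}+\frac{\log n}{\sqrt d\,n^{1/p}}.$$

**Remark 4 (Comparison to the empirical measure).** For $\mu=\gamma$, the quantity $(\mathbb E\,\mathsf{SW}_p^p(\hat\mu_n,\mu))^{1/p}$ does not depend on $d$. It has order $n^{-1/p}(\log n)^{-1/2}$ for $p>2$, and $\sqrt{\log\log n/n}$ for $p=2$ [3, Corollary 6.14]. For $p>2$ and accuracy $\delta\ge d^{-A}$, the empirical measure thus needs about $\delta^{-p}$ samples, while $\Theta(\delta^{-2})$ is optimal on $\mathcal L$.

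## 6 Computational Guarantees

### 6.1 Monte Carlo Integration

**Proposition 1 (Relative error).** *Let $\mu,\nu\in\mathcal L$ satisfy $\mathsf{SW}_p(\mu,\nu)\ge d^{-A}$. For i.i.d. uniform directions $\Theta_1,\dots,\Theta_m$,*
$$\mathbb E\left|\frac1m\sum_{i=1}^m\frac{\mathsf W_p^p(\mu_{\Theta_i},\nu_{\Theta_i})}{\mathsf{SW}_p^p(\mu,\nu)}-1\right|\lesssim_{p,A}\frac1{\sqrt m}.$$

*Proof.* The variance of $\mathsf W_p^p(\mu_\Theta,\nu_\Theta)$ is at most $\mathsf{SW}_{2p}^{2p}(\mu,\nu)$. By Theorem 1 at order $2p$, this is $O_{p,A}(\mathsf{SW}_p^{2p}(\mu,\nu))$. ∎

The integration bound in [17] is additive, of order $(md)^{-1/2}$ for centered distributions. If $\mathsf{SW}_2(\mu,\nu)=1/d$, that bound certifies constant relative accuracy with $m\asymp d^3$ directions. Proposition 1 needs only $m=O(1)$.

### 6.2 Spectral Reweighting

Spectral reweighting attains $\mathsf{SW}_1$ error $O(\sigma\sqrt\varepsilon)$ when the covariance is at most $\sigma^2I_d$ [17]. Theorem 2 suggests adding the norm as an extra coordinate.

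**Proposition 2 (Reweighting with the norm).** *Let $0<\varepsilon\le1/10$. Suppose the empirical measure of $n$ given points has an $\varepsilon$-deletion $\omega$ with $\Sigma_\omega\preceq\sigma^2I_d$ and $\operatorname{Var}_\omega\|x-m_\omega\|\le\sigma^2$. In time $\widetilde O(nd^2)$, one can find $\nu$ such that $\mathsf{SW}_1(\nu,\omega)\lesssim\sigma\sqrt{\varepsilon/d}$ with probability at least $0.99$.*

The proof is in Appendix B.6.

## 7 Summary and Concluding Remarks

For log-concave distributions of high effective dimension, all orders of the average-sliced distance are equivalent at inverse-polynomial scales. The blessing of dimensionality found in [17] for numerical integration therefore extends to estimation and robustness.

Two questions remain. Our minimax estimators are not shown to be computationally efficient. Also, the correction exponents in Theorem 4(ii) match up to constants when $\log n\le d^{0.49}$, but not throughout the window between $d^{0.49}$ and $\sqrt d$.

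## A Hermite Expansion of a Random Slice

Call $\mu$ *$\tau$-thin* if, for all $q\ge1$ and unit vectors $\theta$,
$$\|\theta^\intercal x\|_{L^q(\mu)}\le\tau q\qquad\text{and}\qquad\big\|\,\|x\|-1\big\|_{L^q(\mu)}\le\tau q.$$
We always take $\tau\le1/20$. Then $\operatorname{Tr}\Sigma_\mu\in[1/2,2]$, and $g\mapsto s_g^\mu=\|\Sigma_\mu^{1/2}g\|$ is $2\tau$-Lipschitz. Moreover,
$$\|s_G^\mu\|_q\le C_q,\qquad\mathbb E(s_G^\mu)^{-1/2}\le C.\tag{3}$$
For the second bound, diagonalize $\Sigma_\mu$, then use convexity of $t\mapsto t^{-1/4}$ and $\mathbb E|N|^{-1/2}<\infty$.

Let $\Gamma(x,y)$ be the $2\times2$ Gram matrix of $x$ and $y$, and put $\Delta(x,y):=\|\Gamma(x,y)-I_2\|_{\rm op}$. Since $\Delta\le|\|x\|^2-1|+|\|y\|^2-1|+|x^\intercal y|$, every $\tau$-thin $\mu$ satisfies
$$\|\Delta\|_{L^q(\mu\otimes\mu)}\le C\tau q\qquad\text{for }1\le q\le1/\tau.\tag{4}$$

Fix an integer $J\ge1$. The Hermite coefficients of $\mathbf 1_{(-\infty,t]}$ are $a_0(t)=\Phi(t)$ and $a_j(t)=-\varphi(t)h_{j-1}(t)/\sqrt j$ for $j\ge1$. They satisfy $\sum_{j\ge1}a_j^2=\Phi(1-\Phi)$. For a probability measure $\alpha$ with all moments finite, define $c_j^\alpha(g):=\alpha\,h_j(g^\intercal x)$, and define the remainder $\mathcal E_g^\alpha$ by
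$$F_g^\alpha(t)=\Phi(t)-\varphi(t)\sum_{1\le j<J}c_j^\alpha(g)\frac{h_{j-1}(t)}{\sqrt j}+\mathcal E_g^\alpha(t).\tag{5}$$

**Lemma 1 (Coefficients and remainder).** *For $j\ge1$,*
$$\mathbb E\,c_j^\alpha(G)^2\le C^j\,\alpha^{\otimes2}(\Delta^j),\qquad\mathbb E\int\mathcal E_G^\alpha(t)^2\,dt\le C^J\,\alpha^{\otimes2}(\Delta^J).$$

*Proof.* Let $e_t:=\mathbf 1_{(-\infty,t]}-\sum_{j<J}a_j(t)h_j$, so that $\mathcal E^\alpha_g(t)=\alpha\,e_t(g^\intercal x)$. Expanding the squares, it suffices to prove
$$|\mathbb E\,h_j(G^\intercal x)h_j(G^\intercal y)|\le(C\Delta)^j,\qquad\int|\mathbb E\,e_t(G^\intercal x)e_t(G^\intercal y)|\,dt\le(C\Delta)^J.\tag{6}$$
If $\Delta=0$, the left sides vanish by independence.

Suppose $0<\Delta\le1/2$, and set $\lambda=\sqrt{2\Delta}$ and $B=(\Gamma-I_2)/\lambda^2$. The pair $(G^\intercal x,G^\intercal y)$ has the law of $\lambda Z'+\sqrt{1-\lambda^2}Z$, for independent $Z'\sim\mathcal N(0,I_2+B)$ and $Z\sim\mathcal N(0,I_2)$. Since $\|B\|_{\rm op}=1/2$, the density $\Lambda$ of $Z'$ relative to $Z$ has squared Gaussian $L^2$ norm $\det(I_2-B^2)^{-1/2}\le4/3$.

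Let $\mathcal U_\lambda$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $i$ by $\lambda^i$. If $f$ is orthogonal to polynomials of degree less than $\ell$, then $f\otimes f$ has no component of degree less than $2\ell$. Therefore
$$|\mathbb Ef(G^\intercal x)f(G^\intercal y)|=|\langle\mathcal U_\lambda(f\otimes f),\Lambda\rangle|\le2(2\Delta)^\ell\,\mathbb Ef(N)^2.$$
This gives (6), because $\int\mathbb E\,e_t(N)^2dt\le\int\Phi(1-\Phi)\le1$.

Now suppose $\Delta>1/2$. By (2), $\|h_j(RN)\|_2\le(C(1+R))^j$ for $R\ge0$. We also have $\int(\mathbf 1_{y\le t}-\Phi(t))^2dt\le1+|y|$, and $\int a_j^2\le1$ for $j\ge1$. The triangle inequality then gives $(\int\mathbb E\,e_t(RN)^2dt)^{1/2}\le(C(1+R))^J$. Now (6) follows from Cauchy–Schwarz and $(1+\|x\|)(1+\|y\|)\le4+2\Delta\le10\Delta$. ∎

For $u\in(0,1)$, write $\bar u:=u\wedge(1-u)$.

**Lemma 2 (Quantiles of a random slice).** *For each $q\ge1$ there are $\kappa,c_0\in(0,1)$ and $C_q$ such that, if $\mu$ is log-concave and $\tau$-thin and $\bar u\ge e^{-c_0/\tau}$, then*
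$$\mathbb E\Big(\bar u^{-1}e^{-(1-\kappa)Q_G^\mu(u)^2/2}\Big)^q\le C_q\,\bar u^{-1/2}.$$

*Proof.* In this proof $C$ is universal. By symmetry of $G$, assume $u\ge1/2$. Put $L=\log(1/\bar u)\ge\log2$ and $\eta=4c_0$, so that $2\tau\le4\tau L\le\eta$. Let
$$H(g):=\sup\{g^\intercal m_\alpha:\alpha\text{ a probability measure},\ \alpha\le\mu/\bar u\}.$$
This is the conditional mean of $\mu_g$ above its $u$-quantile. Above the median, Fact 2 gives $1-F\le Csf$. Integrating this inequality yields
$$Q^\mu_g(u)\le H(g)\le Q_g^\mu(u)+Cs_g^\mu.$$
For $\alpha\le\mu/\bar u$, thinness at exponent $2L$ gives $\|m_\alpha\|\le\bar u^{-1/(2L)}\,2\tau L\le\eta$. Thus $H$ is $\eta$-Lipschitz. Since $H(g)+H(-g)\ge0$, the variable $H(G)$ has a median $M\ge0$.

Set $t=M+\eta\sqrt{2L}$. Gaussian concentration gives $\mathbb P(H(G)>t)\le\bar u$. Hence $\mathbb P(G^\intercal X>t)\le2\bar u$ for an independent $X\sim\mu$. But $G^\intercal X$ has the law of $\|X\|N$, and $\|X\|\ge1-2\tau$ with probability at least $1/2$. It follows that
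$$1-\Phi\big(t/(1-2\tau)\big)\le4\bar u.$$
Using $1-\Phi(z)\ge\varphi(z+1)$ for $z\ge0$, we get $M\ge(1-2\eta)\sqrt{2L}-C$. Consequently,
$$Q_G^\mu(u)\ge(1-2\eta)\sqrt{2L}-Z,\qquad Z:=C+Cs_G^\mu+|H(G)-M|.$$

The variable $Z$ is a $C\eta$-Lipschitz function of $G$ with mean at most $C$. For $a,z\ge0$, the inequality $y\ge a-z$ implies $y^2\ge a^2-2az$. The expectation in the lemma is therefore at most
$$e^{q(\kappa+4\eta)L}\,\mathbb Ee^{q\sqrt{2L}Z}\le\exp\big(q(\kappa+4\eta)L+Cq\sqrt L+Cq^2\eta^2L\big).$$
For $\kappa$ and $\eta$ small enough in terms of $q$, this is at most $C_qe^{L/2}$. ∎

**Proposition 3 (Coefficients control transport).** *There are constants $C_1$ and $c_1\in(0,1/2]$, depending only on $p$, with the following property. Let $\mu,\nu$ be log-concave and $\tau$-thin, with $C_1\tau J\le1/e$, and put $b_j=c_j^\mu-c_j^\nu$. Then*
$$\mathsf S_p(\mu,\nu)\le\sum_{1\le j<J}C^j\|b_j(G)\|_2+C(C_1\tau J)^{c_1J}.$$

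*Proof.* Let $U$ be uniform on $(0,1)$ and independent of $G$. Set $T=Q_G^\mu(U)$ and $T'=Q_G^\nu(U)$, so that $\mathsf S_p(\mu,\nu)=\|T-T'\|_p$. Define
$$\xi:=|F_G^\mu(T)-F_G^\nu(T)|/\bar U.$$
If $\xi\le1/2$, then $v=F_G^\nu(T)$ lies within $\bar U/2$ of $U$, and $T=Q_G^\nu(v)$. By Fact 2, the derivative of $Q_G^\nu$ between $U$ and $v$ is at most $Cs_G^\nu/\bar U$. So $|T-T'|\le Cs_G^\nu\xi$ in this case. In all cases,
$$|T-T'|\le(Cs_G^\nu+2|T|+2|T'|)(\xi\wedge1).$$
The first factor has bounded $L^{2p}$ norm, by (3) and thinness. Hence $\mathsf S_p(\mu,\nu)\lesssim\|\xi\wedge1\|_{2p}$.

Take $\kappa,c_0$ from Lemma 2 with $q=4p$. Put $u_0=e^{-c_0/\tau}$ and $\mathcal E=\mathcal E^\mu-\mathcal E^\nu$. By (2) and (5),
$$\xi\wedge1\le\mathbf 1_{\bar U<u_0}+V\sum_{1\le j<J}C^j|b_j(G)|+\Big(\frac{|\mathcal E_G(T)|}{\bar U}\wedge1\Big),$$
where $V:=\mathbf 1_{\bar U\ge u_0}\bar U^{-1}e^{-(1-\kappa)T^2/2}$. We bound the three terms in $L^{2p}$.

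The first has norm at most $(2u_0)^{1/(2p)}\lesssim(\tau J)^{c_0J/(2p)}$, because $e^{-1/\tau}\le(\tau J)^J$.

For the second, Lemma 2 gives $\mathbb EV^{4p}\lesssim\int_0^1\bar u^{-1/2}du\lesssim1$. Each $b_j$ is a polynomial of degree at most $j$. By Hölder's inequality and Fact 3, this term has norm at most $\sum_jC^j\|b_j(G)\|_2$.

The $2p$th moment of the third term is at most
$$\mathbb E\big(|\mathcal E_G(T)|/\bar U\big)^{1/4}\le\big(\mathbb E|\mathcal E_G(T)|^{1/2}\big)^{1/2}\big(\mathbb E\bar U^{-1/2}\big)^{1/2}.$$
Given $G$, the density of $T$ is at most $1/s_G^\mu$. Using Hölder's inequality with (3), and then Lemma 1 with (4), we obtain
$$\mathbb E|\mathcal E_G(T)|^{1/2}\le\mathbb E\Big(\frac1{s^\mu_G}\int\mathcal E_G^2\Big)^{1/4}\lesssim\Big(\mathbb E\int\mathcal E_G^2\Big)^{1/4}\lesssim(C\tau J)^{J/4}.$$
So the third term has norm at most $C(C\tau J)^{J/(16p)}$. Choosing $C_1$ large and $c_1$ small completes the proof. ∎

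## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Let $\delta=\mathsf S_1(\mu,\nu)$. We must show that $\mathsf S_p(\mu,\nu)\le C^j\big(\delta+\sqrt k(j/\sqrt k)^j\big)$.

**Step 1: Reduction to thin measures.** By (1), $\|m_\mu-m_\nu\|+|r_\mu-r_\nu|\lesssim\delta$. Fact 1 gives $r_\mu\asymp\sqrt k$ and
$$\mathsf S_p(\mu,\nu)\lesssim\|m_\mu-m_\nu\|+r_\mu+r_\nu\lesssim\delta+\sqrt k.$$
This proves the claim if $\delta\ge c\sqrt k$ or $j\ge c\sqrt k$, for any fixed $c>0$. We may therefore assume that $j/\sqrt k$ is small and that $r_\nu\ge r_\mu/2$.

Let $\mu'$ and $\nu'$ be the laws of $(X-m_\mu)/r_\mu$ and $(Y-m_\nu)/r_\nu$, where $X\sim\mu$ and $Y\sim\nu$. By Fact 1, both are $\tau$-thin with $\tau=C/\sqrt k$. Coupling $Y$ with $m_\mu+r_\mu(Y-m_\nu)/r_\nu$ gives
$$|\mathsf S_q(\mu,\nu)-r_\mu\mathsf S_q(\mu',\nu')|\lesssim\delta,\qquad q\in\{1,p\}.\tag{7}$$
In particular, $\delta':=\mathsf S_1(\mu',\nu')\lesssim\delta/\sqrt k$.

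**Step 2: Bounding the coefficients.** Take $J=\lceil1/c_1\rceil j$, so that $C_1\tau J\le1/e$. Form $b_i$ and $\mathcal E$ from $\mu'$ and $\nu'$, and let
$$P(g,t):=\sum_{1\le i<J}b_i(g)h_{i-1}(t)/\sqrt i.$$
This polynomial has degree at most $2J$, and (5) gives $\varphi P=F_g^{\nu'}-F_g^{\mu'}+\mathcal E_g$. Recall that $\delta'=\mathbb E\int|F_G^{\mu'}-F_G^{\nu'}|$. By Hölder's inequality,
$$\mathbb E|P(G,N)|^{1/2}=\mathbb E\int|\varphi(t)P(G,t)|^{1/2}\varphi(t)^{1/2}dt\le\sqrt{\delta'}+C\Big(\mathbb E\int\mathcal E_G^2\Big)^{1/4}.$$
Fact 3, Lemma 1, and (4) now give
$$\Big(\sum_{1\le i<J}\frac{\|b_i(G)\|_2^2}{i}\Big)^{1/2}=\|P(G,N)\|_2\le C^J\big(\delta'+(C_1\tau J)^{J/2}\big).$$
Since $J/2\ge c_1J\ge j$, Proposition 3 yields $\mathsf S_p(\mu',\nu')\le C^j\big(\delta'+(j/\sqrt k)^j\big)$. Apply (7) to conclude. ∎

### B.2 Proof of Theorem 2

For $a\in\mathbb R^d$ and $r\ge0$, define
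$$\mathcal K_{a,r}(\alpha):=\sup_{\|\theta\|=1}\alpha|\theta^\intercal(x-a)|+\alpha\big|\|x-a\|-r\big|.$$

**Lemma 3 (First-moment bound).** *For all $\alpha,\beta$ with finite first moments, $\mathsf S_1(\alpha,\beta)\lesssim\mathcal K_{a,r}(\alpha)+\mathcal K_{a,r}(\beta)$, with a universal constant.*

*Proof.* Translate so that $a=0$. It suffices to show that $\mathbb E\,\mathsf W_1(\alpha_G,\mathcal N(0,r^2))\lesssim\mathcal K_{0,r}(\alpha)$.

For $X\sim\alpha$, let $V=X/\|X\|$, taking any fixed unit vector if $X=0$. Put $M=\sup_{\|\theta\|=1}\mathbb E|\theta^\intercal V|$. Replacing $X$ by $rV$ costs at most $\alpha|\|x\|-r|$, and $rM\le\mathcal K_{0,r}(\alpha)$. It remains to prove $\mathbb E\int|F_G-\Phi|\lesssim M$, where $F_g$ is the distribution function of $g^\intercal V$.

Let $\zeta=V^\intercal V'$ for an independent copy $V'$. Mehler's formula gives
$$\mathbb E(F_G(t)-\Phi(t))^2=\sum_{j\ge1}a_j(t)^2\,\mathbb E\zeta^j.$$
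We have $\mathbb E\zeta=\|\mathbb EV\|^2\le M^2$. For $j\ge2$, the arcsine identity behind the little Grothendieck inequality [19] gives
$$\mathbb E\zeta^j\le\mathbb E\zeta^2\le\mathbb E[\zeta\arcsin\zeta]=\frac\pi2\,\mathbb E_G\big\|\mathbb E_V[V\operatorname{sign}(G^\intercal V)]\big\|^2\le\frac\pi2M^2.$$
Hence $\mathbb E\int|F_G-\Phi|\lesssim M\int\sqrt{\Phi(1-\Phi)}\lesssim M$. ∎

The decomposition $\mu=(1-\varepsilon)\nu+\varepsilon\alpha$ pairs $\varepsilon$-deletions $\nu$ with probability measures $\alpha\le\mu/\varepsilon$, and
$$(1-\varepsilon)(\mu-\nu)=\varepsilon(\alpha-\mu).\tag{8}$$
Since $\mu$ itself satisfies $\mu\le\mu/\varepsilon$, Lemma 3 gives, for all $a$ and $r$,
$$\sqrt d\,\rho_{\mathsf{SW}}(\mu,\varepsilon)\lesssim\frac\varepsilon{1-\varepsilon}\sup_{\alpha\le\mu/\varepsilon}\mathcal K_{a,r}(\alpha).\tag{9}$$

*Proof of Theorem 2.* The lower bound is (1). By (8), replacing $\varepsilon$ with $1-\varepsilon$ multiplies all three resiliences by the same factor, so assume $\varepsilon\le1/2$.

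Suppose that $\mu f=0$ and that $|\nu f|\le\rho$ for every $\varepsilon$-deletion $\nu$. We claim that $\varepsilon\,\alpha|f|\le2\rho$ for all $\alpha\le\mu/\varepsilon$. A similar tail comparison is used in [17].

Let $Q$ be the quantile function of $f$ under $\mu$. Then $\varepsilon\,\alpha f_+\le\int_{1-\varepsilon}^1Q_+$, while (8) gives $\int_{1-\varepsilon}^1Q\le(1-\varepsilon)\rho$. If $Q\ge0$ on $(1-\varepsilon,1)$, it follows that $\varepsilon\,\alpha f_+\le\rho$. Otherwise $Q<0$ on $(0,1-\varepsilon]$. Since $\int_0^1 Q=0$ and $Q_-$ is nonincreasing,
$$(1-\varepsilon)\rho\ge\int_0^{1-\varepsilon}Q_-\ge(1-\varepsilon)\int_0^1Q_-=(1-\varepsilon)\int_0^1Q_+.$$
Again $\varepsilon\,\alpha f_+\le\rho$. The same argument for $-f$ proves the claim.

Apply the claim to $\theta^\intercal(x-m_\mu)$ and $\|x-m_\mu\|-r_\mu$, and use (9) with $(a,r)=(m_\mu,r_\mu)$. ∎

### B.3 Proof of Theorem 3

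Let $\mathfrak m(\varepsilon)$ be the supremum of $\mathsf{SW}_p(\mu,\nu)$ over $\mu,\nu\in\mathcal L$ at TV distance at most $\varepsilon$. The standard modulus bound [6, 17] is $\mathfrak m(\varepsilon)/2\le R\le\mathfrak m(2\varepsilon)$. Put $L=\log(1/\varepsilon)\ge0.7$.

**Upper bounds.** If $\|\mu-\nu\|_{\rm TV}\le2\varepsilon$, there are probability measures $\omega,\alpha,\beta$ with
$$\mu=(1-2\varepsilon)\omega+2\varepsilon\alpha,\qquad\nu=(1-2\varepsilon)\omega+2\varepsilon\beta.$$
Since $\omega\le50\mu$ and $\omega\le50\nu$, Fact 1 gives $|\mu f-\nu f|\lesssim1$ for $f=\theta^\intercal x$ with $\|\theta\|=1$, and for $f=\|x-m_\mu\|$.

Fact 1 at exponent $p+L$ shows that $\theta^\intercal(x-m_\mu)$ has $L^p$ norm $O(L)$ under both $\alpha$ and $\beta$. Leaving the shared mass in place gives $\mathsf{SW}_p(\mu,\nu)\lesssim\varepsilon^{1/p}L$. This proves the upper bound in (ii).

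For (i), apply $x\mapsto(x-m_\mu)/r_\mu$ to all the measures. Then $\mu$ and $\nu$ are $\tau$-thin with $\tau=C/\sqrt d$, and $b_j=2\varepsilon(c_j^\alpha-c_j^\beta)$. Set $J=\lceil3L/c_1\rceil$. Since $L\le c\sqrt d$, we can make $\tau(J+L)$ as small as needed by choosing $c$.

We have $\alpha\le e^L\mu$. Thinness at exponent $1+L$ gives $\|c_1^\alpha(G)\|_2=\|m_\alpha\|\lesssim\tau L$. For $2\le j<J$, Lemma 1 and (4) at exponent $j+L$ give
$$\|c_j^\alpha(G)\|_2^2\le C^j\Big(e^{2L/(j+L)}\|\Delta\|_{L^{j+L}(\mu\otimes\mu)}\Big)^j\le(C\tau(j+L))^j.$$
The same bounds hold for $\beta$. Therefore
$$\sum_{1\le j<J}C^j\|b_j(G)\|_2\lesssim\varepsilon\tau L+\varepsilon\sum_{j\ge2}\tau(j+L)2^{-j}\lesssim\varepsilon\tau L.$$
Since $c_1J\ge L+1$, we also have $(C_1\tau J)^{c_1J}\le C_1\tau Je^{-L}\lesssim\varepsilon\tau L$. Apply Proposition 3 and undo the scaling to get $\mathsf S_p(\mu,\nu)\lesssim\varepsilon L$, as required.

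**Lower bounds.** For (i), apply (1) to the pair in Remark 1. For (ii), we show that for every $\eta>0$ there is $K$ such that
$$\mathsf{SW}_p(\mu^\star,\nu_\varepsilon^\star)\ge2\varepsilon^{1/p+\eta}\qquad\text{when }L\ge K\sqrt d.\tag{10}$$

Fix $M\ge2$ and let $a_0=M/\sqrt L$. The event
$$G_1\ge a_0\sqrt{2d},\qquad\|(G_2,\dots,G_d)\|\le\sqrt{2d}$$
has probability at least $ce^{-2a_0^2d}\ge ce^{-2M^2L/K^2}$. On this event, conditionally on $G$, the projection $G^\intercal X/\sqrt{2d}$ has the form $aX_1+bN$ with $a\ge a_0$ and $0\le b\le1$.

Let $t=aL+3\sqrt L$. Under $\nu_\varepsilon^\star$, this projection exceeds $t$ with probability at most $e^{-9L/2}$. Under $\mu^\star$, it exceeds $t+a$ with probability at least $\frac12e^{-1-(1+3/M)L}$. For $L\ge2$, the latter bound is at least twice the former. Every coupling must therefore move mass at least $\frac14e^{-1-(1+3/M)L}$ a distance at least $a_0$. Hence
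$$\mathsf{SW}_p^p(\mu^\star,\nu^\star_\varepsilon)\gtrsim L^{-p/2}\exp\big(-(1+3/M+2M^2/K^2)L\big).$$
Choosing first $M$ and then $K$ large proves (10). ∎

### B.4 Proof of Theorem 4

**Upper bounds.** We first estimate $\mu$ in $\mathsf{SW}_1$. Rounding $\varepsilon$ down, assume that $\varepsilon n$ is an integer. If $\varepsilon=0$, set $w=\hat\mu_n$.

Otherwise, let $w_S$ be the uniform measure on the observations indexed by $S$, and put $\varepsilon'=\varepsilon/(1-\varepsilon)$. Choose $w=w_S$ to minimize $\rho_{\mathsf{SW}}(w_S,\varepsilon')$ over sets of size $(1-\varepsilon)n$. Let $S^*$ index $(1-\varepsilon)n$ untouched samples, and put $\rho^*=\rho_{\mathsf{SW}}(\hat\mu_n,2\varepsilon)$.

Every $\varepsilon'$-deletion of $w_{S^*}$ is a $2\varepsilon$-deletion of $\hat\mu_n$, so the minimum is at most $2\rho^*$. The measure $w_{S\cap S^*}$ is both an $\varepsilon'$-deletion of $w$ and a $2\varepsilon$-deletion of $\hat\mu_n$. Thus $\mathsf{SW}_1(w,\hat\mu_n)\le3\rho^*$.

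To bound $\rho^*$, let $f$ be $\theta^\intercal(x-m_\mu)$ with $\|\theta\|=1$, or $\|x-m_\mu\|-r_\mu$. By Fact 1, $\mu(|f|-t)_+\le\varepsilon$ for $t=C\log(1/\varepsilon)$. For $\alpha\le\hat\mu_n/(2\varepsilon)$,
$$2\varepsilon\,\alpha|f|\le2\varepsilon t+\hat\mu_n(|f|-t)_+.$$
Symmetrization and contraction give
$$\mathbb E\sup_{\|\theta\|=1}(\hat\mu_n-\mu)\big(|\theta^\intercal(x-m_\mu)|-t\big)_+\lesssim\sqrt{d/n}.$$
Apply (9) to $\hat\mu_n$ with $(a,r)=(m_\mu,r_\mu)$, and use Fact 2 for $\mathsf{SW}_1(\hat\mu_n,\mu)$. This yields
$$\mathbb E\,\mathsf{SW}_1(w,\mu)\lesssim\delta_n:=n^{-1/2}+\varepsilon\log(1/\varepsilon)/\sqrt d.$$

From a countable $\mathsf{SW}_1$-dense subset of $\mathcal L$, choose $\hat\nu$ minimizing $\mathsf{SW}_1(\hat\nu,w)$ up to $n^{-1/2}$. Then $\mathbb E\,\mathsf{SW}_1(\hat\nu,\mu)\lesssim\delta_n$, and Theorem 1 gives
$$\mathbb E\,\mathsf{SW}_p(\hat\nu,\mu)\le C^j\big(\delta_n+(j/\sqrt d)^j\big),\qquad j\ge1.$$

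For (i), take $j=\lceil A\rceil$. For (ii), let $y=\sqrt d/\log n$. If $y\ge9$, take $j=\lceil\log n/\log y\rceil\le3\log n$, so that $(j/\sqrt d)^j\le y^{-j/2}\le n^{-1/2}$. The remaining case $y<9$, and the upper bound in (iii), follow by using $\hat\mu_n$ and Fact 2.

**Lower bounds in (i) and (iii).** Estimating the mean of $\mathcal N(m,I_d)$ has minimax Euclidean risk of order $\sqrt{d/n}$. By (1), $R_n\gtrsim n^{-1/2}$ for all $n$ and $d$.

For the contamination term, draw the sample from $\mu^\star$. With probability at least $1/2$, at most $\varepsilon n$ points have $x_1>\log(2/\varepsilon)$. In that case the adversary redraws these points from $\nu^\star_{\varepsilon/2}$. The law of the observed data is then within TV distance $1/2$ of $(\nu^\star_{\varepsilon/2})^{\otimes n}$. Le Cam's two-point bound and (1) give $R_n\gtrsim\varepsilon\log(1/\varepsilon)/\sqrt d$.

For (iii), apply the two-point bound to $\mu^\star$ and $\nu^\star_{1/(2n)}$, and use (10).

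**Lower bound in (ii).** By (iii) with $\eta=\frac12(\frac12-\frac1p)$, we may assume $\log n\le K\sqrt d$. Let $C_2$ be a large constant. If $\log n<3C_2\log d$, the bound $R_n\gtrsim n^{-1/2}$ suffices. Otherwise, let $J\ge3$ be the largest odd integer not exceeding $\log n/(C_2\log d)$. Then $J\le d$, and it suffices to prove $R_n\gtrsim e^{cJ}/\sqrt n$.

*Step 1: A Hermite estimate.* Put $\ell=J-2$ and $M=\max_t|h_\ell(t)|e^{-t^2/(2p)}$, attained at $t_*\ge0$. For $\lambda>0$,
$$\frac{\lambda^\ell e^{\lambda^2/2}}{\sqrt{\ell!}}=\mathbb E\,h_\ell(N)e^{\lambda N}\le M\,\mathbb Ee^{\lambda N+N^2/(2p)}\lesssim M\exp\Big(\frac{p\lambda^2}{2(p-1)}\Big).$$
Taking $\lambda^2=\ell(p-1)$ gives $M\gtrsim(p-1)^{\ell/2}\ell^{-1/4}\gtrsim1$. This is the familiar growth rate of Hermite $L^p$ norms [13]. By (2) with $\kappa=1/(2p)$, we get $t_*^2\le CJ$. Hence
$$|h_\ell(t_*)|\varphi(t_*)/J\ge e^{-Cd}.\tag{11}$$

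*Step 2: A log-concave family.* Let $B$ be the centered ball of radius $C_3\sqrt d$, and let $\gamma_B$ be $\gamma$ conditioned on $B$. Then $\gamma(B^c)\le e^{-(C_3-1)^2d/2}$. We choose $C_3$ large first, and $C_2$ afterwards.

Let $\mathbf H(x)\in\mathbb R^D$ list the products $\prod_ih_{j_i}(x_i)$ with $\sum_ij_i=J$, so that $D\le d^J$. For $\|z\|\le2D/\sqrt n$, set
$$P_z:=z^\intercal\mathbf H,\qquad\mu^z:=(1+P_z)\gamma_B.$$
By (2) and $h_j'=\sqrt j\,h_{j-1}$, both $|P_z|$ and $\|\nabla^2P_z\|_{\rm op}$ are at most $d^{CJ}/\sqrt n$ on $B$. Since $n\ge d^{C_2J}$, this is at most $1/4$.

Because $P_z$ is odd, $\mu^z$ is a probability measure with the same second-moment matrix as $\gamma_B$. In particular, $\Sigma_{\mu^z}\preceq I_d$. The Hessian of its negative log-density is at least $\frac23I_d$ on $B$. Finally, $\mu^z\ge\frac34\gamma_B$ gives $\operatorname{Tr}\Sigma_{\mu^z}\ge d/2$. Thus $\mu^z\in\mathcal L$. Note also that $\mu^z\le2\gamma$.

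*Step 3: Two hypotheses for each slice.* Fix a unit vector $\theta$. There is a unit vector $v_\theta$ with $h_J(\theta^\intercal x)=v_\theta^\intercal\mathbf H(x)$. For $\|z\|\le(2D-1)/\sqrt n$, put $z'=z+v_\theta/\sqrt n$. Then $\chi^2(\mu^{z'}\|\mu^z)\le2/n$, so the $n$-fold products have TV distance bounded away from one.

Let $\psi(t)=(t-t_*)_+$. Integrating by parts twice gives
$$\mathbb E\,\psi(N)h_J(N)=\frac{h_\ell(t_*)\varphi(t_*)}{\sqrt{J(J-1)}}.$$
Restricting the corresponding integral on $\mathbb R^d$ to $B$ changes it by at most $2\gamma(B^c)^{1/4}$. By (11), for large $C_3$,
$$|(\mu_\theta^{z'}-\mu_\theta^z)\psi|\ge\frac{|h_\ell(t_*)|\varphi(t_*)}{2J\sqrt n}.$$
For an optimal coupling $(Y,Y')$ of the two slices, the left side is at most
$$\mathbb E\big[|Y-Y'|\mathbf 1_{Y\vee Y'>t_*}\big]\lesssim\mathsf W_p(\mu_\theta^z,\mu_\theta^{z'})\,e^{-(1-1/p)t_*^2/2}.$$
Since $p>2$, it follows that $\mathsf W_p(\mu_\theta^z,\mu_\theta^{z'})\gtrsim M/(J\sqrt n)\gtrsim e^{cJ}/\sqrt n$.

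*Step 4: Averaging.* For any estimator $\hat\nu$, let $\mathcal R_\theta(z)$ be the expectation of $\mathsf W_p(\hat\nu_\theta,\mu^z_\theta)$ when the sample comes from $\mu^z$. The two-point bound gives $\mathcal R_\theta(z)+\mathcal R_\theta(z')\gtrsim e^{cJ}/\sqrt n$.

Put the uniform prior on the ball $\|z\|\le2D/\sqrt n$. The smaller ball in Step 3 has prior mass $(1-\frac1{2D})^D\ge\frac12$. Integrating over it shows that the prior mean of $\mathcal R_\theta$ is at least $ce^{cJ}/\sqrt n$. The prior does not depend on $\theta$, so averaging over $\theta$ and applying Jensen's inequality completes the proof. ∎

### B.5 Proof of Corollary 1

The lower bound $n^{-1/2}$ follows from Gaussian mean estimation, as above. For the second term, place $\mathrm{Exp}(1)$ and its conditioning on $[0,\log(2n)]$ on a coordinate axis. Their TV distance is $1/(2n)$, and their $\mathsf{SW}_p$ distance is at least $cd^{-1/2}n^{-1/p}$. The two-point bound applies.

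For the upper bound, choose $\hat\nu\in\mathcal L_0$ minimizing $\sqrt n\,\mathsf S_1(\cdot,\hat\mu_n)+n^{1/p}\mathsf S_p(\cdot,\hat\mu_n)$ up to additive error one. With $k=\operatorname{Tr}\Sigma_\mu$, Fact 2 and the triangle inequality give
$$\mathbb E\,\mathsf S_1(\hat\nu,\mu)\lesssim\sqrt{k\vee1}\;n^{-1/2},\qquad\mathbb E\,\mathsf S_p(\hat\nu,\mu)\lesssim\sqrt{k\vee1}\;n^{-1/p}.$$
Let $a=\frac12-\frac1p$, let $C_*\ge e$ be the constant in Theorem 1, and let $K$ be large. There are three cases.

- If $k\le K\log^2n$, the second bound is $O(n^{-1/p}\log n)$.
- If $k\ge n^a$, Theorem 1 with $j=\lceil1/a\rceil$ gives $\mathbb E\,\mathsf S_p(\hat\nu,\mu)\lesssim\sqrt{k/n}\le\sqrt{d/n}$.
- Otherwise, take $j=\lceil a\log n/(2\log C_*)\rceil\le2\log n$. Then $C_*^j\lesssim n^{a/2}$ and $(j/\sqrt k)^j\le(2/\sqrt K)^j\le n^{-1/2}$. Theorem 1 gives $\mathbb E\,\mathsf S_p(\hat\nu,\mu)\lesssim n^{a/2}\sqrt{k/n}\le n^{-1/p}$.

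Dividing by $\sqrt d$ proves the claim. ∎

### B.6 Proof of Proposition 2

We use [9, Theorem 3.1] in the form applied in [17]. If an empirical measure has an $\varepsilon$-deletion with covariance at most $\sigma^2I$ and $\varepsilon\le1/10$, then spectral reweighting finds a $3\varepsilon$-deletion with covariance at most $C\sigma^2I$. It runs in time $\widetilde O(nd^2)$ and succeeds with probability $0.999$.

Every such output is within TV distance $4\varepsilon\le0.4$ of $\omega$. By Cauchy–Schwarz on the shared mass, two measures this close whose covariances are $O(\sigma^2)$ have means within $O(\sigma)$ of each other.

Run the algorithm once, and let $a$ be the mean of its output. Then $\|a-m_\omega\|\lesssim\sigma$, so the lifted vector $(x,\|x-a\|)$ has covariance $O(\sigma^2)$ under $\omega$. Run the algorithm again on the lifted points, and let $\nu$ carry the resulting weights on the original points.

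Put $r=\omega\|x-a\|$. The functions $\theta^\intercal(x-a)$, for $\|\theta\|=1$, and $\|x-a\|-r$ all have $L^2$ norm $O(\sigma)$ under both $\omega$ and $\nu$. Write $\omega-\nu=4\varepsilon(\alpha-\beta)$ with probability measures $\alpha\le\omega/(4\varepsilon)$ and $\beta\le\nu/(4\varepsilon)$. Cauchy–Schwarz gives $\mathcal K_{a,r}(\alpha)+\mathcal K_{a,r}(\beta)\lesssim\sigma/\sqrt\varepsilon$. By Lemma 3,
$$\mathsf S_1(\omega,\nu)=4\varepsilon\,\mathsf S_1(\alpha,\beta)\lesssim\sigma\sqrt\varepsilon.$$
Dividing by $\sqrt d$ completes the proof. ∎
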